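# ON THE INTEGRAL REPRESENTATION OF THE SUBGRADIENTS OF A COMPACTLY INDEXED UPPER ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Volle's formula for the subdifferential of a finite maximum of convex functions to the envelope $f=\sup_{t\in T}f_t$ of a family depending upper semicontinuously on a compact parameter. The underlying space $X$ is locally convex, and either $T$ is metrizable or $X$ is separable. For each $x\in\operatorname{dom}f$, with active set $T(x)$, we obtain without any closure operation

$$(*)\qquad \partial f(x)=\bigcup_{\mu\in\mathcal P(T(x))}\int\partial f_t(x)\,d\mu(t)\;+\bigcup_{\nu\in\mathcal M_+(T)}\int N(\operatorname{dom}f_t,x)\,d\nu(t).$$

We assume that $\operatorname{dom}f$ affinely spans $X$, that the linear forms bounded above on the epigraph of $f$ are continuous, and that all but countably many $f_t$ have a point of continuity in a fixed countable set. One further convex function may be adjoined under an absorption condition on the domains. Both theorems of Volle are special cases. Neither countability restriction can be removed in general, but the continuity assumption on the $f_t$ is superfluous when $X$ is barrelled and nuclear and $T$ is metrizable. A lifting property characterizes the compact spaces $T$ for which the result holds in every $X$.

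*2020 Mathematics Subject Classification.* 49J52, 46N10, 28A51.

*Key words:* Subdifferential calculus, supremum function, normal cone, integral representation, lifting.

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space with dual $X^*$. All convex functions take their values in $\mathbb R\cup\{+\infty\}$. We write $\operatorname{dom}k$, $E(k)$, $k^*$ and $\partial k(x)$ for the domain, the epigraph, the conjugate and the subdifferential of such a function $k$. The indicator function of a convex set $A$ is $I_A$, and $N(A,x)=\partial I_A(x)$ is its normal cone.

Improving a result of Rockafellar [15], Volle [20] proved that $f=\max(f_1,\dots,f_n)$ satisfies

$$\partial f(x)=\operatorname{co}\bigcup_{f_k(x)=f(x)}\partial f_k(x)+\sum_{i=1}^nN(\operatorname{dom}f_i,x)\tag{1}$$

on the whole of $\operatorname{dom}f$ in two situations. In his main theorem, $f_1,\dots,f_{n-1}$ are finite and continuous at a point of $\operatorname{dom}f_n$. In his Theorem bis, which rests on work of Choquet [3], the $f_i$ are lower semicontinuous and $E(f^*)$ is weak\* complete and contains no line. Formula (1) is exact: it uses only the individual functions at $x$, and no limit is taken.

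We want to keep these features for infinite families. From now on $T$ is a nonempty compact Hausdorff space, and $(f_t)_{t\in T}$ is a family of convex functions such that

$$t\mapsto f_t(u)\ \text{ is upper semicontinuous for every }u\in X.\tag{2}$$

We put $f=\sup_{t\in T}f_t$ and $T(x)=\{t\in T: f_t(x)=f(x)\}$.

At a point where $f$ is continuous, the description of $\partial f(x)$ by a closed convex hull or by integrals is classical (Valadier [19], Ioffe and Levin [9]; see also [4, Theorem 2.8.2]). No normal cone appears there. When $f$ is finite and continuous at some other point, Correa, Hantoute and López [5] showed that

$$\partial f(x)=\overline{\operatorname{co}}\bigcup_{t\in T(x)}\partial f_t(x)+N(\operatorname{dom}f,x),\tag{3}$$

with a weak\* closure. In [6] they give further formulas under weak continuity assumptions, which for finite families concern only the active functions. Without continuity one has the formulas of Hantoute, López and Zălinescu [8], of [7], and of Caro and Hantoute [2]. These are very general ([2] and [8] need no compactness), but they involve $\varepsilon$-subdifferentials, closures and an intersection over $\varepsilon$. Li and Ng [12] give conditions characterizing the validity of several supremum rules.

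Our aim is to prove $(*)$ under hypotheses which cover both situations of [20]. They allow $\operatorname{dom}f$ to have empty interior and infinitely many $f_t$ to be nowhere continuous. Whenever $(*)$ holds it implies (3), and it resolves both terms of (3) into contributions of the individual functions. For finite families, conditions of Attouch–Brezis type are already known to give (1) ([1], [21, §2.8]). Our contribution concerns infinite families, and Remark 2 shows how to combine it with any finite criterion.

Let us explain the notation in $(*)$. The set of finite positive Radon measures on $T$ is $\mathcal M_+(T)$, and $\mathcal P(T(x))$ consists of the probabilities carried by $T(x)$. Measures are completed. For sets $A_t\subset X^*$, an element $y\in X^*$ belongs to $\int A_t\,d\nu$ if one can choose $y_t\in A_t$ for $\nu$-almost every $t$ so that, for every $u\in X$, the function $t\mapsto\langle u,y_t\rangle$ is $\nu$-integrable with integral $\langle u,y\rangle$. For finite $T$, $(*)$ is just (1). The family $f_t(u)=u(t)$ on $C[0,1]$ shows that the integrals cannot in general be replaced by sums.

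We say that $T$ has *property* (L) if for every $\nu\in\mathcal M_+(T)$ there are a $\nu$-null set $Z$ and linear forms $\rho_t$ on $L^\infty(\nu)$, $t\in T\setminus Z$, such that

* (L1) for each $\theta\in L^\infty(\nu)$, $\rho_t(\theta)=\theta(t)$ for almost every $t$;
* (L2) $\rho_t(\theta)\ge0$ whenever $\theta\ge0$ almost everywhere on a neighbourhood of $t$.

This is a linear version of the almost strong lifting property [10]. It passes to subsets which are both open and closed.

*Every metrizable $T$ has property* (L). Indeed, take successively finer finite Borel partitions with mesh tending to $0$, and let $Z$ be the union of their null cells. Let $\rho_t(\theta)$ be the limit, along a fixed free ultrafilter, of the means of $\theta$ over the cells containing $t$. Then (L2) is clear, and (L1) follows from the martingale convergence theorem.

Two lemmas will be needed. They follow the classical scheme of extension and differentiation ([17], [9]), which we carry out for cones without a common interior point. A *cone* is a nonempty set stable under addition and under multiplication by positive numbers; it need not contain $0$. We use the extension theorem of M. Riesz: if $K$ is a cone and $L$ a subspace of a vector space $Y$ with $L+K=Y$, then every linear form on $L$ which is nonnegative on $L\cap K$ extends to a linear form on $Y$ which is nonnegative on $K$.

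**LEMMA 1.** *Let $S$ be a nonempty compact Hausdorff space and $(C_t)_{t\in S}$ a family of cones in a vector space $W$. Assume that $O(w)=\{t\in S:w\in C_t\}$ is open for every $w$, and that $C=\bigcap_tC_t$ satisfies $C-C=W$. Let $\ell$ be a linear form which is nonnegative on $C$. Then there is a linear map $w\mapsto m_w$ from $W$ into the signed Radon measures on $S$ such that*

$$m_w(S)=\ell(w),\qquad\text{the restriction of $m_w$ to $O(w)$ is nonnegative.}\tag{4}$$

PROOF. Let $Y$ be the space of maps from $S$ to $W$ spanned by the maps $\varphi w:t\mapsto\varphi(t)w$, where $\varphi$ is a continuous real function and $w\in W$. We identify $W$ with the constant maps. Let $K$ consist of the finite sums of maps $\varphi w$ for which $\varphi\ge0$ and $\varphi=0$ outside $O(w)$.

The value at $t$ of an element of $K$ lies in $C_t\cup\{0\}$. Hence $W\cap K\subset C\cup\{0\}$, and $\ell\ge0$ on $W\cap K$. If $w=a-b$ with $a,b\in C$, and if $|\varphi|\le M$, then

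$$\varphi w+M(a+b)=(M+\varphi)a+(M-\varphi)b\in K.$$

Thus $W+K=Y$, and $\ell$ has a linear extension $\Lambda$ which is nonnegative on $K$.

For $a\in C$ the form $\varphi\mapsto\Lambda(\varphi a)$ is positive, so it is a Radon measure. Taking differences, we find for each $w$ a unique signed Radon measure $m_w$ with $\int\varphi\,dm_w=\Lambda(\varphi w)$. It depends linearly on $w$, and $m_w(S)=\ell(w)$. Finally, $\int\varphi\,dm_w\ge0$ for every continuous $\varphi\ge0$ vanishing outside the open set $O(w)$. By regularity, $m_w$ is nonnegative on $O(w)$. ∎

**LEMMA 2.** *In Lemma 1, let $W$ be locally convex, and assume that $S$ has property* (L) *or that $W$ is separable. Suppose that there are countable sets $D\subset S$ and $Q\subset W$ such that $Q\cap\operatorname{int}C_t\ne\emptyset$ for all $t\in S\setminus D$. Then there exist $\nu\in\mathcal M_+(S)$ and, for $\nu$-almost every $t$, a linear form $\ell_t$ on $W$, nonnegative on $C_t$, such that for every $w$ the function $t\mapsto\ell_t(w)$ is a density of $m_w$ with respect to $\nu$.*

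PROOF. Choose positive numbers $a_q$, $b_t$ so small that

$$\nu=\sum_{q\in Q}a_q|m_q|+\sum_{t\in D}b_t\delta_t$$

is finite. Fix $w\in W$. The countably many open sets

$$G(q,n)=O(nq+w)\cap O(nq-w)\qquad(q\in Q,\ n\ge1)$$

cover $S\setminus D$. By (4), $|m_w|\le n\,m_q\le(n/a_q)\nu$ on $G(q,n)$. A $\nu$-null set does not meet $D$, so it is $|m_w|$-null. Therefore $m_w$ has a density $\theta_w\in L^1(\nu)$, and $\theta_w$ is essentially bounded on each $G(q,n)$. The map $w\mapsto\theta_w$ is linear, and $\theta_w\ge0$ almost everywhere on $O(w)$.

For $t\in D$ we put $\ell_t(w)=m_w(\{t\})/\nu(\{t\})$. This form is nonnegative on $C_t$ by (4). It remains to treat $S\setminus D$.

a) *Suppose that $S$ has property* (L). For $t\notin D\cup Z$ put $\ell_t(w)=\rho_t(1_V\theta_w)$, where $V$ is an open neighbourhood of $t$ on which $\theta_w$ is essentially bounded. By (L2), $\rho_t$ annihilates the functions which vanish near $t$. So the definition does not depend on $V$, and $\ell_t$ is linear. If $w\in C_t$, then $O(w)$ is a neighbourhood of $t$, and (L2) gives $\ell_t(w)\ge0$. For fixed $w$, applying (L1) to the functions $1_{G(q,n)}\theta_w$ gives $\ell_t(w)=\theta_w(t)$ almost everywhere.

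b) *Suppose that $W$ is separable.* Let $W_0$ be a countable dense $\mathbb Q$-linear subspace, and fix representatives of the $\theta_w$, $w\in W_0$. For $t$ outside a null set, $w\mapsto\theta_w(t)$ is $\mathbb Q$-linear on $W_0$ and nonnegative on $W_0\cap C_t$. Take such a $t\notin D$. Choose $c\in W_0$ and a symmetric neighbourhood $V$ of $0$ with $c+V\subset C_t$. Then $|\theta_w(t)|\le\theta_c(t)$ for $w\in W_0\cap V$. Hence $w\mapsto\theta_w(t)$ extends from $W_0$ to a continuous linear form $\ell_t$ on $W$. This form is nonnegative on $\operatorname{int}C_t$, and therefore on $C_t$.

Now fix $w\in W$. For almost every $t\notin D$ we have

$$\theta_w(t)\ge\theta_{w'}(t)=\ell_t(w')\quad\text{for all }w'\in W_0\cap(w-\operatorname{int}C_t).$$

The point $w$ lies in the closure of this set of points $w'$, so $\theta_w(t)\ge\ell_t(w)$. The same argument for $-w$ gives equality almost everywhere. ∎

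## 2. An exact formula

We shall call a proper convex function $h$ *ample* if the affine hull of $\operatorname{dom}h$ is $X$ and every linear form on $X\times\mathbb R$ which is bounded above on $E(h)$ is continuous. Criteria are given in Proposition 1.

As in [20], one function may be set apart. We let $S$ be either $T$ or $T\setminus\{\omega\}$, where $\omega$ is an isolated point of $T$ and $S\neq\emptyset$, and we put

$$h=\sup_{t\in S}f_t.$$

**THEOREM.** *Let $(f_t)_{t\in T}$ satisfy* (2). *Suppose that $T$ has property* (L), *for instance that $T$ is metrizable, or else that $X$ is separable. Assume that*

* (A) *$h$ is ample;*
* (B) *if $S\ne T$, the set $\operatorname{dom}f_\omega-\operatorname{dom}h$ is absorbing;*
* (C) *there are countable sets $D\subset T$ and $P\subset X$ such that each $f_t$ with $t\notin D$ is finite and continuous at some point of $P$.*

*Then $(*)$ holds for every $x\in\operatorname{dom}f$.*

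PROOF. Fix $x\in\operatorname{dom}f$, and put $r=f(x)$ and $W=X\times\mathbb R$. To a convex function $k$ with $k(x)\le r$ we attach

$$C(k)=\{(v,s)\in W:\ k(x+\varepsilon v)<r+\varepsilon s\ \text{ for some }\varepsilon>0\}.\tag{5}$$

This is the cone generated by the strict epigraph of $k$, translated by $-(x,r)$. It contains $(0,1)$. By convexity, the inequality in (5) persists when $\varepsilon$ decreases. A linear form $(v,s)\mapsto\alpha s-\eta(v)$ is nonnegative on $C(k)$ if and only if

$$\alpha\ge0\quad\text{and}\quad\eta(u-x)\le\alpha\,(k(u)-r)\ \text{ for all }u\in\operatorname{dom}k.\tag{6}$$

Put $C_t=C(f_t)$. By (2), the set $\{t:w\in C_t\}$ is open for each $w\in W$. Moreover,

$$C(h)=\bigcap_{t\in S}C_t,\qquad C(f)=\bigcap_{t\in T}C_t\tag{7}$$

(compare [7, Lemma 5]). Indeed, let $(v,s)\in C_t$ for all $t\in S$. The open sets $\{t\in S:f_t(x+\varepsilon v)<r+\varepsilon s\}$ cover $S$ and increase as $\varepsilon$ decreases, so one of them equals $S$. The supremum defining $h(x+\varepsilon v)$ is attained, whence $(v,s)\in C(h)$. The other inclusion is obvious, and the proof for $f$ is the same.

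The subspace $C(h)-C(h)$ contains $(0,1)$, and its projection on $X$ contains $\operatorname{dom}h-x$. Hence (A) and (6) give

$$C(h)-C(h)=W,\quad\text{and every linear form nonnegative on $C(h)$ is continuous.}\tag{8}$$

Now let $y\in\partial f(x)$. The form $\ell(v,s)=s-\langle v,y\rangle$ is nonnegative on $C(f)$. If $S=T$, put $\ell'=\ell$. If $S\ne T$, we claim that there are continuous linear forms $\ell'$, $\ell_\omega$ with

$$\ell=\ell'+\ell_\omega,\qquad\ell'\ge0\text{ on }C(h),\qquad\ell_\omega\ge0\text{ on }C_\omega.\tag{9}$$

Given $(v,s)\in W$, (B) provides $\varepsilon>0$, $a\in\operatorname{dom}h$ and $b\in\operatorname{dom}f_\omega$ with $\varepsilon v=b-a$. For large $M$ we have $(a-x,M)\in C(h)$ and $(b-x,M+\varepsilon s)\in C_\omega$. So $C_\omega-C(h)=W$. Equivalently, $W\times W$ is the sum of its diagonal and the cone $C(h)\times C_\omega$. By (7) and Riesz's theorem, the form $(w,w)\mapsto\ell(w)$ extends to a form $(w_1,w_2)\mapsto\ell'(w_1)+\ell_\omega(w_2)$ which is nonnegative on this cone. Scaling $w_1$ and $w_2$ separately gives the inequalities in (9). The form $\ell'$ is continuous by (8), and so is $\ell_\omega=\ell-\ell'$.

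We apply Lemma 1 to $\ell'$ and $(C_t)_{t\in S}$. If $f_t$ is finite and continuous at $p$, then $(p-x,n)\in\operatorname{int}C_t$ for all large integers $n$. By (C), Lemma 2 therefore applies with $Q=(P-x)\times\mathbb N$. It yields a measure $\nu$ on $S$ and forms $\ell_t$ which are nonnegative on $C_t\supset C(h)$, hence continuous by (8). If $S\ne T$, we add $\delta_\omega$ to $\nu$. In both cases

$$\ell(w)=\int_T\ell_t(w)\,d\nu(t)\qquad(w\in W).\tag{10}$$

For every measurable $B\subset T$, the form $w\mapsto\int_B\ell_t(w)\,d\nu$ is continuous. This is because the integral over $B\cap S$ is nonnegative on $C(h)$, and $\ell_\omega$ is continuous.

Write $\ell_t(v,s)=\alpha_ts-\langle v,\eta_t\rangle$ with $\eta_t\in X^*$. Then $\alpha_t\ge0$, and (10) with $w=(0,1)$ gives $\int\alpha_t\,d\nu=1$. We distinguish two cases, as in the lemma of [20].

* If $\alpha_t>0$, then (6) with $u=x$ gives $f_t(x)=r$. Thus $t\in T(x)$, and (6) says that $y_t=\eta_t/\alpha_t$ belongs to $\partial f_t(x)$. We put $z_t=0$.
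* If $\alpha_t=0$, then (6) says that $z_t=\eta_t$ belongs to $N(\operatorname{dom}f_t,x)$.

The measure $d\mu=\alpha_t\,d\nu$ belongs to $\mathcal P(T(x))$, and (10) with $w=(u,0)$ reads

$$\langle u,y\rangle=\int\langle u,y_t\rangle\,d\mu+\int\langle u,z_t\rangle\,d\nu\qquad(u\in X).$$

Each of these integrals is continuous in $u$, as one sees by taking $B=\{\alpha>0\}$ and $B=\{\alpha=0\}$. So $y$ belongs to the right side of $(*)$.

For the reverse inclusion, let $u\in\operatorname{dom}f$. If $t\in T(x)$ and $y_t\in\partial f_t(x)$, then

$$\langle u-x,y_t\rangle\le f_t(u)-f_t(x)\le f(u)-f(x).$$

If $z_t\in N(\operatorname{dom}f_t,x)$, then $\langle u-x,z_t\rangle\le0$. It suffices to integrate these inequalities with respect to $\mu$ and $\nu$ and to add them. ∎

**PROPOSITION 1.** *A proper convex function $h$ is ample in each of the following cases:*

a) *$h$ is finite and continuous at some point;*

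b) *$X$ is a Fréchet space, $h$ is lower semicontinuous, and $\operatorname{aff}\operatorname{dom}h=X$;*

c) *$h$ is lower semicontinuous, and $E(h^*)$ is weak\* complete and contains no line.*

PROOF. a) In this case $E(h)$ has nonempty interior.

b) We adapt the usual argument for positive forms (cf. [16, V.5.5]). Let $E$ be a translate of $E(h)$ containing $0$. It is closed and convex, and $E-E$ is absorbing. Let $\ell$ be linear with $\ell\le M$ on $E$.

First, $\ell$ is bounded on $E\cap V$ for some absolutely convex neighbourhood $V$ of $0$. Otherwise there are $a_n\in E$ with $a_n\to0$ and $\ell(a_n)\le-4^n$. The point $a=\sum_{n\ge1}2^{-n}a_n$ satisfies $a-2^{-n}a_n\in E$. Thus $\ell(a)\le M-2^n$ for all $n$, which is impossible.

The Robinson–Ursescu theorem [21, §1.3] states that a multifunction $R$ between Fréchet spaces, with closed convex graph, absorbing range and $0\in R(0)$, maps neighbourhoods of $0$ to neighbourhoods of $0$. Take $R(a)=a-E$ for $a\in E$ and $R(a)=\emptyset$ otherwise. Then $\big((E\cap\frac12V)-E\big)\cap\frac12V$ is a neighbourhood of $0$. It lies in $(E\cap V)-(E\cap V)$, where $\ell$ is bounded. So $\ell$ is continuous.

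c) Let $X^\#$ be the algebraic dual, with the topology $\sigma(X^\#,X)$. Being complete, $E(h^*)$ is closed in $X^\#\times\mathbb R$. The extension $k$ of $h^*$ by $+\infty$ is therefore proper, convex and lower semicontinuous on $X^\#$, and its conjugate is $h$. By the biconjugate theorem, $k(\eta)=\sup_X(\eta-h)$ for all $\eta\in X^\#$. Thus every affine minorant of $h$ is continuous.

Suppose that $(u,s)\mapsto\eta(u)-\alpha s$ is bounded above on $E(h)$. Then $\alpha\ge0$, and for $y_0\in\operatorname{dom}h^*$ the form $(\eta+y_0)/(\alpha+1)$ is the linear part of an affine minorant of $h$. Hence $\eta$ is continuous.

Finally, if $\operatorname{aff}\operatorname{dom}h\ne X$, some linear form $\eta\ne0$ has a constant value $c$ on $\operatorname{dom}h$. It is continuous by what precedes, and $E(h^*)$ contains a line with direction $(\eta,c)$, a contradiction. ∎

**REMARK 1.** Condition (C) is void when $T$ is countable. For $T=\{1,\dots,n\}$, the choice $\omega=n$ and case a) give the main theorem of [20]. The choice $S=T$ and case c) give its Theorem bis.

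**REMARK 2.** Condition (B) served only to obtain (9). One may instead take $S=T\setminus J$, with $J$ a finite set of isolated points, and assume that the finite family consisting of $h$ and the $f_j$, $j\in J$, satisfies (1) at $x$. Indeed, (1) and (6) then decompose $\ell$ into continuous forms which are nonnegative on $C(h)$ and on the $C_j$ respectively. The rest of the proof is unchanged, with $\sum_{j\in J}\delta_j$ in place of $\delta_\omega$.

## 3. Applications

Condition (2) remains in force. We begin with the literal analogue of Volle's hypothesis.

**COROLLARY 1.** *Let $T$ be metrizable or $X$ separable. Suppose that all the $f_t$, $t\in T$, are finite at a point $x_0$, and that those with $t\in S$ are continuous there. If $X$ is barrelled, or if $h$ is continuous at $x_0$, then $(*)$ holds on $\operatorname{dom}f$.*

PROOF. If $h$ is continuous at $x_0$, then (A), (B) and (C) hold, with $P=\{x_0\}$. We show that this is the case when $X$ is barrelled. Put $M=h(x_0)+1$, which is finite by (2), and

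$$V=\{v:\ (x_0\pm v,M)\in\overline{E(f_t)}\ \text{ for all }t\in S\}.$$

This set is closed, convex and symmetric. For $v\in X$, the open sets $\{t\in S:f_t(x_0\pm\varepsilon v)<M\}$ cover $S$ and increase as $\varepsilon$ decreases, so one of them is $S$. Thus $V$ is absorbing, hence a neighbourhood of $0$. Since $(x_0,M)\in\operatorname{int}E(f_t)$, we have $(x_0+v/2,M)\in E(f_t)$ for $v\in V$ and $t\in S$. Therefore $h\le M$ on $x_0+\frac12V$. ∎

For lower semicontinuous data in a Fréchet space, the hypotheses can be read on the domains alone.

**COROLLARY 2.** *Let $X$ be a Fréchet space, $T$ metrizable, and the $f_t$ lower semicontinuous. Assume that $\operatorname{aff}\operatorname{dom}h=X$, that* (B) *holds, and that $\operatorname{dom}f_t$ has nonempty interior for all but countably many $t$. Then $(*)$ holds on $\operatorname{dom}f$.*

PROOF. Proposition 1 b) gives (A). For $V$ in a countable base of $T$ and $n\in\mathbb N$, consider the closed set

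$$F(V,n)=\{u:f_s(u)\le n\text{ for all }s\in V\}.$$

Form $P$ by choosing an interior point of each $F(V,n)$ that has one. By (2), $\operatorname{dom}f_t$ is the union of the $F(V,n)$ with $t\in V$. If it has nonempty interior, so has one of these sets, by Baire's theorem. Then $f_t$ is bounded above near a point of $P$, hence continuous there. This is (C). ∎

In finite dimension the integrals become finite sums. Closely related results for intersections of convex sets are due to Li and Ng [11]; see also [6].

**COROLLARY 3.** *Let $X=\mathbb R^d$, and suppose that the relative interiors of the sets $\operatorname{dom}f_t$, $t\in T$, have a common point. Then, for every $x\in\operatorname{dom}f$,*

$$\partial f(x)=\operatorname{co}\bigcup_{t\in T(x)}\partial f_t(x)+\sum_{t\in T}N(\operatorname{dom}f_t,x),$$

*where the last term denotes the set of finite sums.*

PROOF. We may take the common point to be $0$. Put $L_t=\operatorname{aff}\operatorname{dom}f_t$ and $L=\bigcap_tL_t\supset\operatorname{dom}f$. The restrictions $f_t|_L$ are continuous at $0$, so Corollary 1 applies to them with $S=T$.

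In finite dimension, the mean of an integrable map with values in a convex set belongs to that set, closed or not. Hence, for $y\in\partial f(x)$, the form $y|_L$ is a convex combination of subgradients of active functions $f_t|_L$ plus a finite sum of normals to the sets $L\cap\operatorname{dom}f_t$.

Since $L$ meets the relative interior of $\operatorname{dom}f_t$, these forms are restrictions of elements of $\partial f_t(x)$ and $N(\operatorname{dom}f_t,x)$ respectively [14, Theorem 23.9]. The remainder lies in $L^\perp=\sum_tL_t^\perp$, and $L_t^\perp\subset N(\operatorname{dom}f_t,x)$. The reverse inclusion was proved in the Theorem. ∎

If the term $N(\operatorname{dom}f,x)$ is accepted, continuity need only be asked of the active functions, as is done for finite families in [6].

**COROLLARY 4.** *Let $x\in\operatorname{dom}f$, and let $T(x)$ be metrizable or $X$ separable. If $\sup_{t\in T(x)}f_t$ is continuous at some point of $\operatorname{dom}f$, then*

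$$\partial f(x)=\bigcup_{\mu\in\mathcal P(T(x))}\int\partial f_t(x)\,d\mu+N(\operatorname{dom}f,x).$$

*If $\omega$ is isolated in $T(x)\neq\{\omega\}$, one may omit $f_\omega$ from the continuity hypothesis, provided it is replaced by $f_\omega+I_{\operatorname{dom}f}$ in the formula.*

PROOF. We use the notation (5). When $k(x)<r$, convexity shows that $C(k)=\mathbb R_+(\operatorname{dom}k-x)\times\mathbb R$. So (7) gives

$$C(f)=\big(\mathbb R_+(\operatorname{dom}f-x)\times\mathbb R\big)\cap\bigcap_{t\in T(x)}C_t.$$

Consider the family $(f_t)_{t\in T(x)}$. In the first case, add the inactive function $r-1+I_{\operatorname{dom}f}$ with a new isolated index. In the second, replace $f_\omega$ by $f_\omega+I_{\operatorname{dom}f}$. The new envelope $\tilde f$ satisfies $\tilde f(x)=r$ and $C(\tilde f)=C(f)$, so $\partial\tilde f(x)=\partial f(x)$ by (6).

Corollary 1 applies to the new family. All the normal cones which occur lie in $N(\operatorname{dom}f,x)$, and so do their integrals. The reverse inclusion is checked as in the Theorem. ∎

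We next extend Choquet's formula for a closed convex hull ([3], [20, §3]) to infinite families. Let $U$ be a Hausdorff locally convex space. The support function of $A\subset U$ is denoted by $\sigma_A$, and the asymptotic cone of a closed convex set $A$ by $\operatorname{as}A$.

**COROLLARY 5.** *Let $T$ be metrizable, and let $(A_t)_{t\in T}$ be nonempty closed convex subsets of $U$ such that $t\mapsto\sigma_{A_t}(v)$ is upper semicontinuous for every $v\in U^*$. Suppose that $A=\overline{\operatorname{co}}\bigcup_tA_t$ is weakly complete and contains no line. If $T$ is countable, or more generally if the $\sigma_{A_t}$ satisfy* (C) *for the Mackey topology of $U^*$, then*

$$A=\bigcup_{\mu\in\mathcal P(T)}\int A_t\,d\mu+\bigcup_{\nu\in\mathcal M_+(T)}\int\operatorname{as}A_t\,d\nu.$$

PROOF. Take $X=U^*$ with the Mackey topology, $f_t=\sigma_{A_t}$, $S=T$ and $x=0$. Then $f=\sigma_A$ and $E(f^*)=A\times\mathbb R_+$, so $f$ is ample by Proposition 1 c). It remains to note that $T(0)=T$, $\partial f(0)=A$, $\partial f_t(0)=A_t$ and $N(\operatorname{dom}f_t,0)=\operatorname{as}A_t$. ∎

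## 4. On the hypotheses

We first show that the countability requirements in (C) cannot be relaxed.

**PROPOSITION 2.** *Let $T$ be a compact metric space and $\Gamma\subset T$ an uncountable set.*

a) *On some locally convex space there is a family satisfying* (2), *with ample envelope, for which $(*)$ fails, although $f_t=0$ for $t\notin\Gamma$ and every $f_t$ has a point of continuity in its domain.*

b) *If $\Gamma$ is Borel, there is a family of lower semicontinuous convex functions on a separable Hilbert space, satisfying* (2) *and with ample envelope, such that $f_t$ is continuous and affine for $t\notin\Gamma$, $\partial f(0)\ne\emptyset$, and $\partial f_t(0)=\emptyset$ for all $t\in T(0)$.*

PROOF. a) Let $X$ be the space of finitely supported real functions on $\Gamma$, with its finest locally convex topology and its canonical basis $(e_\gamma)$. Let $f_t$ be the indicator function of $\{u:u(t)\le0\}$ for $t\in\Gamma$, and $f_t=0$ otherwise. Condition (2) holds because supports are finite. For $t\in\Gamma$, $f_t$ is continuous at $-e_t$. The envelope is the indicator function of the negative cone, and it is ample.

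The form $y(u)=\sum_\gamma u(\gamma)$ belongs to $\partial f(0)$. All elements of $\partial f_t(0)=N(\operatorname{dom}f_t,0)$ vanish at $e_\gamma$ when $t\ne\gamma$. So a representation of $y$ as in $(*)$ would force the finite measure $\mu+\nu$ to have an atom at every $\gamma\in\Gamma$, which is impossible.

b) The set $\Gamma$ contains a copy $K$ of the Cantor set. Let $\lambda$ be a nonatomic probability on $K$, let $X=L^2(\lambda)$, and let $d$ be the metric of $T$. Put

$$f_t(u)=\operatorname*{ess\,sup}_{s\in K}\,\big(u(s)-d(s,t)\big)\quad(t\in K),\qquad f_t(u)=\int u\,d\lambda-\operatorname{diam}T-1\quad(t\notin K).$$

These functions are convex and lower semicontinuous. For $t,t'\in K$ we have $f_t\le f_{t'}+d(t,t')$. Off the closed set $K$, the value $f_t(u)$ is independent of $t$ and smaller than all the values on $K$. Hence (2) holds.

Covering $K$ by finitely many small balls shows that $f(u)=\operatorname{ess\,sup}u$. The domain of $f$ contains the negative cone, so $f$ is ample by Proposition 1 b). The constant function $1$ belongs to $\partial f(0)$.

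Let $t\in T(0)$, so that $t\in K$ and $f_t(0)=0$, and suppose that $y\in\partial f_t(0)$. The function $u=d(\cdot,t)\operatorname{sign}y$ satisfies $f_t(u)\le0$. Thus $\int|y|\,d(\cdot,t)\,d\lambda\le0$, and $y=0$. But then $0\le f_t(-1)=-1$, a contradiction. ∎

In case b) the right sides of $(*)$ and of (3) are empty, so no closure operation can repair the formula.

**REMARK 3.** The index of the function set apart has to be isolated. Let $X=\ell^2$ and $T=\{1,2,\dots\}\cup\{\infty\}$, and put

$$f_n(u)=2^n\big(nu_n-(n+1)u_{n+1}\big),\qquad f_\infty=I_K,\qquad K=\{u:|u_n|\le4^{-n}\text{ for all }n\}.$$

Since $f_n\to0$ on $K$, condition (2) holds, and all the functions but $f_\infty$ are continuous. On $K$ we have $u_1=\sum_n2^{-n}f_n(u)\le f(u)$, so the first coordinate form belongs to $\partial f(0)$. On the other hand, $N(K,0)=\{0\}$, and every $f_n$ vanishes at the vector $(1/j)_{j\ge1}$. So every element of the right side of $(*)$ vanishes at this vector, and $(*)$ fails at $0$. With $S=T$, the same example shows that a dense affine hull is not enough in Corollary 2.

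We turn to the index space. The next proof adapts the classical link between disintegrations and strong liftings [10].

**PROPOSITION 3.** *For a compact Hausdorff space $T$, the following are equivalent:*

a) *$T$ has property* (L);

b) *on every $X$, formula $(*)$ holds for all families indexed by $T$ which satisfy* (2), (A), (B) *and* (C);

c) *on every Banach space, $(*)$ holds at $0$ for all equi-Lipschitz families of sublinear functions indexed by $T$ which satisfy* (2).

PROOF. The Theorem gives a) ⇒ b), and b) ⇒ c) is clear. Assume c), and let $\lambda$ be a Radon probability on $T$. On $X=L^\infty(\lambda)\times C(T)$ put

$$f_t(\theta,\varphi)=\varphi(t)+p_t(\theta),\qquad p_t(\theta)=\inf_V\|1_V\theta^+\|_\infty,$$

where $V$ runs through the open neighbourhoods of $t$. This family is sublinear and equi-Lipschitz, and it satisfies (2). A finite covering argument shows that $\theta+\varphi\le f(\theta,\varphi)$ almost everywhere. So the form $(\theta,\varphi)\mapsto\int(\theta+\varphi)\,d\lambda$ belongs to $\partial f(0)$.

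The normal cones are trivial, and the elements of $\partial f_t(0)$ are the forms $\varphi(t)+\rho(\theta)$ with $\rho$ linear and $\rho\le p_t$. By c), there are a probability $\mu$ and linear forms $\rho_t\le p_t$ such that

$$\int(\theta+\varphi)\,d\lambda=\int\big(\varphi(t)+\rho_t(\theta)\big)\,d\mu(t)\quad\text{for all }(\theta,\varphi)\in X.$$

Taking $\theta=0$ gives $\mu=\lambda$. If $\theta\ge0$ near $t$, then $p_t(-\theta)=0$, which gives (L2).

For $\psi\in C(T)$ we have $p_t\big(\pm(\psi-\psi(t))\theta\big)=0$, so that $\rho_t(\psi\theta)=\psi(t)\rho_t(\theta)$. Consequently $\int\psi(t)\rho_t(\theta)\,d\lambda=\int\psi\theta\,d\lambda$ for all $\psi\in C(T)$, which gives (L1). ∎

Finally, although (C) cannot be dropped in Hilbert space, it can be dropped in spaces such as $\mathbb R^{\mathbb N}$, $C^\infty(\mathbb R^d)$, $\mathcal S(\mathbb R^d)$ and $\mathcal D(\mathbb R^d)$. Nuclearity plays a similar part in Thomas's work on integral representation in cones [18].

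**THEOREM bis.** *Let $X$ be barrelled and nuclear, and let $T$ have property* (L), *for instance be metrizable. If $(f_t)_{t\in T}$ satisfies* (2), (A) *and* (B), *then $(*)$ holds for every $x\in\operatorname{dom}f$.*

PROOF. In the proof of the Theorem, (C) was used only to obtain the conclusion of Lemma 2 for the measures $m_w$. We derive that conclusion in another way.

For continuous $\varphi\ge0$ on $S$, the form $w\mapsto\int\varphi\,dm_w$ is nonnegative on $C(h)$ by (4), hence continuous by (8). By taking differences, it is continuous for every continuous $\varphi$. Thus

$$w\mapsto\|m_w\|=\sup_{|\varphi|\le1}\int\varphi\,dm_w$$

is a finite lower semicontinuous seminorm on the barrelled space $W=X\times\mathbb R$, and so it is continuous.

Every continuous linear map from a nuclear space into a Banach space is nuclear [16, III.7.2]. This means here that

$$m_w=\sum_{j\ge1}c_j\,a_j(w)\,\tau_j,$$

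where $\sum_j|c_j|<\infty$, the linear forms $a_j$ are equicontinuous, and the Radon measures $\tau_j$ are bounded in norm. With $\nu=\sum_j|c_j|\,|\tau_j|$ we get $|m_w|\le\big(\sup_j|a_j(w)|\big)\nu$. So $m_w$ has a density $\theta_w\in L^\infty(\nu)$.

Put $\ell_t(w)=\rho_t(\theta_w)$. These forms are linear. They are nonnegative on $C_t$ by (4) and (L2), and $t\mapsto\ell_t(w)$ is a density of $m_w$ by (L1). The proof now ends like that of the Theorem. ∎

**REMARK 4.** Property (L) is a real restriction. Let $\nu$ have full support and admit forms $\rho_t$ satisfying (L1) and (L2). Outside a null set we have $\rho_t(1)=1$, and then (L2) gives $\rho_t(\psi)=\psi(t)$ for all continuous $\psi$. On that null set, take for $\rho_t$ a positive extension to $L^\infty(\nu)$ of evaluation at $t$. This produces a strong linear lifting, whose existence is equivalent to that of a strong lifting [10, Chapter VIII]. Losert [13] constructed a compact space carrying a Radon measure of full support without a strong lifting. By Proposition 3, formula $(*)$ can fail for that index space, even for equi-Lipschitz families.

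## REFERENCES

[1] H. Attouch, H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, 1986, 125–133.

[2] S. Caro, A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, arXiv:2602.12821 (2026).

[3] G. Choquet, *Ensembles et cônes convexes faiblement complets*, C. R. Acad. Sci. Paris **254** (1962), 1908–1910.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[5] R. Correa, A. Hantoute, M. A. López, *Valadier-like formulas for the supremum function II: the compactly indexed case*, J. Convex Anal. **26** (2019), 299–324.

[6] R. Correa, A. Hantoute, M. A. López, *Moreau–Rockafellar-type formulas for the subdifferential of the supremum function*, SIAM J. Optim. **29** (2019), 1106–1130.

[7] R. Correa, A. Hantoute, M. A. López, *Alternative representations of the normal cone to the domain of supremum functions and subdifferential calculus*, arXiv:2012.04942 (2020).

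[8] A. Hantoute, M. A. López, C. Zălinescu, *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optim. **19** (2008), 863–882.

[9] A. D. Ioffe, V. L. Levin, *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. **26** (1972), 1–72.

[10] A. Ionescu Tulcea, C. Ionescu Tulcea, *Topics in the Theory of Lifting*, Springer, 1969.

[11] C. Li, K. F. Ng, *Strong CHIP for infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim. **16** (2005), 311–340.

[12] C. Li, K. F. Ng, *Subdifferential calculus rules for supremum functions in convex analysis*, SIAM J. Optim. **21** (2011), 782–797.

[13] V. Losert, *A measure space without the strong lifting property*, Math. Ann. **239** (1979), 119–128.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc. (3) **39** (1979), 331–355.

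[16] H. H. Schaefer, *Topological Vector Spaces*, Springer, 1971.

[17] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. **36** (1965), 423–439.

[18] E. G. F. Thomas, *Integral representations in conuclear cones*, J. Convex Anal. **1** (1994), 225–258.

[19] M. Valadier, *Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes*, C. R. Acad. Sci. Paris **268** (1969), 39–42.

[20] M. Volle, *On the subdifferential of an upper envelope of convex functions*, Acta Math. Vietnam. **19** (1994), no. 2, 137–148.

[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
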